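# SLT: A Sharp Skill–Luck Threshold for Decision Transformers with State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision Transformer (DT) is now deployed in recommender systems, where trajectories are long, feedback is noisy and states are compressed into a codebook. However, the standard guarantee that a DT delivers its commanded return requires an almost deterministic environment. We determine what happens when every step carries a fixed amount of noise. For a finite ergodic MDP, let $\alpha$ be the fraction of return variance that the logged actions explain, given the state code. We prove a **S**kill–**L**uck **T**hreshold (SLT) at $\alpha=1/2$. Above it, a tabular DT trained on polynomially many trajectories meets its command within $O(1)$, however long the horizon $T$. Below it, a DT trained on $N$ trajectories misses by order $\sqrt T/(\log N)^{\alpha/(1-2\alpha)}$, with an explicit limit law. The same number governs trajectory stitching. For large subexponential datasets, optimal prompting within the data gains $2\alpha$ times the excess return of the best logged trajectory. Furthermore, state quantization lowers $\alpha$ by exactly a $k$-means distortion of the advantage vectors, which identifies the best codebook for a DT.

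## Introduction

The Decision Transformer (Chen et al. 2021) predicts a logged action from the state and the Return-To-Go (RTG). At inference it receives a commanded return, and each observed reward is subtracted from that command. Gao et al. (2025) apply it to industrial recommendation in their TADT-CSA model, which adds a temporal advantage signal, a state codebook and a quantile ranking loss. Their design responds to three concerns: the environment is highly stochastic, a DT may fail to stitch trajectories, and compression may destroy useful information. Their theorem concerns the value lost in the abstracted MDP. It does not describe the return-conditioned policy that is deployed.

Existing theory for that policy is pessimistic. Conditioning on a high return selects lucky outcomes along with good actions, and luck cannot be reproduced (Paster, McIlraith, and Ba 2022). Brandfonbrener et al. (2022) bound the expected shortfall by $\epsilon(1/p+2)T^2$, where $\epsilon$ is the noise per step and $p$ is the logged probability of the command. For fixed noise, this bound is vacuous at long horizons.

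However, the RTG token also provides feedback. After bad luck, the return still owed per step rises, and the DT chooses better actions. The question is whether this correction outpaces the noise. We answer it for long horizons in finite ergodic MDPs. Our contributions are the following:

- We prove a phase transition in return tracking at $\alpha=1/2$, with limit laws for both finite and unlimited data. A constant level of noise is compatible with a bounded miss.
- We find the exact stitching factor $2\alpha$. A DT can beat every logged trajectory when $\alpha>1/2$, and it cannot do so with subexponential data when $\alpha<1/2$.
- We compute the effect of any codebook on the threshold. We also show that the quantile ranking loss performs a step of policy improvement at long horizons.

## Problem Formulation

We consider the following setting.

- **Environment.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. A kernel $\mathcal P(r,s'\mid s,a)$ generates the next state and a reward in a finite set of integers.
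- **Codebook.** The model sees $c=f(s)$, where $f$ maps $\mathcal S$ onto $\mathcal C$. The uncompressed case is $f=\mathrm{id}$.
- **Logging policy.** Logged actions have probabilities $b(a\mid f(s))>0$.

**Assumption 1.** Under $b$, the state chain is irreducible and aperiodic. Some state has two closed paths of equal length and positive probability whose total rewards differ by one.

The second condition excludes parity obstructions. Logged trajectories start from the stationary distribution, and $\mathbb P_b,\mathbb E_b$ refer to their law. Put $\mu=\mathbb E_b r$.

We index time by the number of remaining steps, $n=T,\dots,1$. Step $n$ has state $s_n$, code $c_n$, action $a_n$ and reward $r_n$, and its RTG is $R_n=r_n+\dots+r_1$. A rollout starts from any state with an integer command $g_T$ and updates
$$g_{n-1}=g_n-r_n,\qquad Y_n=g_n-n\mu .$$
The **miss** is $g_0$, the command minus the realized return. We allow the token shown to the model to be $n\mu+wY_n$ for a fixed $w>0$. The standard DT has $w=1$. Actions are sampled from one of two models.

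**Empirical DT.** The dataset has $N\ge T^5$ independent trajectories. An input $(n,c,g)$ is *supported* if at least $T^3$ of them have $c_n=c$ and $R_n=g$. The model replaces its token by the nearest supported one and uses the empirical action frequencies there. These exponents are not optimized. Put
$$L=\log(N/T^{7/2}).$$

**Population DT.** With unlimited data, the action loss is minimized by
$$\pi_n(a\mid c,g)=\mathbb P_b(a_n=a\mid c_n=c,\ R_n=g).$$
Tokens must still be feasible. Let $\Lambda(\theta)=\lim n^{-1}\log\mathbb E_b e^{\theta R_n}$ and $J=\Lambda'(\mathbb R)-\mu$. Fix any compact interval $K\subset J$ with $0$ in its interior, and let $[\cdot]_K$ denote clipping to $K$. The model is shown $\lfloor n(\mu+[wY_n/n]_K)\rfloor$. This input can have probability zero only for bounded $n$, and the action is then arbitrary.

## Method

In this section, we define the skill fraction and state the results on tracking, stitching and state abstraction. All proofs are in the Appendix.

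### Skill Fraction

Let $V$ solve $V(s)=\mathbb E_b[r-\mu+V(s')\mid s]$. Define
$$\Delta=r-\mu+V(s')-V(s),\qquad A(s,a)=\mathbb E_b[\Delta\mid s,a],\qquad \bar A(c,a)=\mathbb E_b[\Delta\mid c,a].$$
Thus $A$ is the advantage and $\bar A$ is its average over a code. The asymptotic return variance per step and the **skill fraction** are
$$\sigma^2=\mathbb E_b\Delta^2,\qquad \alpha=\mathbb E_b\bar A^2/\sigma^2\in[0,1].$$
A deterministic environment with uncompressed states has $\alpha=1$.

We will show that a token asking for excess reward $y$ per step induces a limiting policy $\pi^y$. Its true excess reward per step is $\rho(y)=\alpha y+O(y^2)$. Put
$$F(y)=\rho([wy]_K),\qquad \kappa=F'(0)=w\alpha .$$

The intuition for the threshold is as follows. The standard DT repays about $\alpha Y_n/n$ per step, so a deficit shrinks like $n^\alpha$ as time runs out. The spread of logged returns shrinks like $n^{1/2}$. The token therefore moves toward the center of the data when $\alpha>1/2$ and out of the data when $\alpha<1/2$.

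### Return Tracking

In Theorems 1 and 2, the command is $g_T=\mu T+(z+o(1))\sigma\sqrt T$ for a fixed real $z$, and $T\to\infty$. For $\kappa<1/2$, write
$$X_\kappa\sim\mathcal N\Big(z,\frac1{1-2\kappa}\Big),\qquad \nu(\kappa)=\frac{1-2\kappa}{2-2\kappa}.$$
Constants $C$ may depend on the MDP, $f$, $b$, $w$ and $K$, but never on $T$ or $N$.

**Theorem 1 (empirical DT).**

1. *If $w\alpha>1/2$, then $\mathbb P(|g_0|>k)\le Ce^{-k/C}+o(1)$, uniformly in $k\ge0$.*
2. *If $w=1$, $\alpha<1/2$ and $\log N=o(T^{\nu(\alpha)})$, then*
$$\frac{(2L)^{\alpha/(1-2\alpha)}}{\sigma\sqrt T}\,g_0\ \Longrightarrow\ (1-2\alpha)\operatorname{sgn}(X_\alpha)\,|X_\alpha|^{1/(1-2\alpha)} .$$

With polynomial data, the exponent of $T$ in the miss therefore jumps from $1/2$ to $0$ at the threshold. Part 1 also gives a remedy: whenever $\alpha>0$, choosing $w>1/(2\alpha)$ restores a bounded miss without retraining.

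**Theorem 2 (population DT).** *If $\kappa>1/2$, then $\mathbb P(|g_0|>k)\le Ce^{-k/C}$ for all $k\ge0$ and all large $T$. Otherwise,*
$$\frac{g_0}{\log T}\Longrightarrow\Gamma(\sigma Z)\quad(\kappa=\tfrac12),\qquad\qquad \frac{g_0}{T^{\nu(\kappa)}}\Longrightarrow\Gamma(\sigma X_\kappa)\quad(\kappa<\tfrac12).$$
*Here $Z$ is standard normal and $\Gamma(\pm x)=\pm C_\pm x^{1/(1-\kappa)}$ for $x\ge0$, with constants $C_\pm\ge0$. We have $C_+>0$ exactly when $F$ has no positive fixed point, and $C_->0$ exactly when it has no negative fixed point. Both constants are positive if $K$ is small enough.*

### Trajectory Stitching

We measure stitching by comparing a rollout with the best trajectory in the dataset. The token may now be chosen afresh at every step, for example by a return prediction head.

**Theorem 3 (stitching factor).** *Let $\log N=o(T)$ and $B=\sigma\sqrt{2TL}$.*

1. *The best logged return is $\mu T+(1+o_P(1))\,\sigma\sqrt{2T\log N}$.*
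2. *If the empirical DT is always shown the largest supported token, its return is*
$$\mu T+(2\alpha+o_P(1))\,B .$$
*This is also an upper bound for every rule that selects supported tokens using the dataset, $n$ and $c_n$. If $f$ is injective, the bound holds even for rules that use the entire history.*
3. *Let $\alpha>1/2$, $w=1$ and $\log N=T^{o(1)}$. Give the empirical DT the command $\mu T+(\lambda+o(1))B$ and use the ordinary token update. Then $g_0=O_P(1)$ if $|\lambda|<2\alpha$, while $|g_0|=(|\lambda|-2\alpha+o_P(1))B$ if $|\lambda|>2\alpha$.*

The ratio of the excess returns in parts 2 and 1 is asymptotically $2\alpha\sqrt{L/\log N}$. It tends to $2\alpha$ for superpolynomial datasets. If $\alpha>1/2$, it already exceeds one for $N=T^k$ with $k$ large, and the DT can then hit commands that exceed every logged return. If $\alpha<1/2$, it stays below one for every subexponential dataset.

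### State Abstraction and Ranking Loss

The threshold and the stitching factor depend on the codebook only through $\alpha$, so the best codebook can be identified exactly.

**Proposition 1.** *Suppose that $b$ does not depend on the state and $|\mathcal A|\ge2$. Put $\mathbf e(s)=(\sqrt{b(a)}A(s,a))_{a\in\mathcal A}$. Then*
$$\alpha(f)=\alpha(\mathrm{id})-\sigma^{-2}\,\mathbb E_b\big\|\mathbf e(s)-\mathbb E_b[\mathbf e(s)\mid f(s)]\big\|^2 .$$
*Among codebooks with at most $M$ codes, $\alpha$ is maximized by optimal $M$-means clustering of $\mathbf e(s)$. The loss in $\alpha$ is then at most $9\sigma^{-2}\|A\|_\infty^2M^{-2/(|\mathcal A|-1)}$.*

We next consider the ranking loss of Gao et al., with samples grouped by $(n,c)$. Call a sample positive if $R_n\ge t_n$, where $\mathbb P_b(R_n\ge t_n\mid c_n=c)\to\beta\in(0,1)$. Given $c_n=c$, let $p_a$ be the probability of a positive sample with action $a$, and let $q_a=b(a\mid c)-p_a$. For a margin $\delta$, the population loss of logits $\psi$ is
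$$\mathcal L_{\rm rank}(\psi)=\sum_{a,a'}p_aq_{a'}\log\big(1+e^{\delta-\psi_a+\psi_{a'}}\big).$$

**Proposition 2.** *For all large $n$, every minimizer satisfies $\psi_a>\psi_{a'}$ whenever $\bar A(c,a)>\bar A(c,a')$.*

With uncompressed states, greedy decoding of these logits is thus one step of average-reward policy iteration, at any noise level. It is not subject to the bound in Theorem 3.

## Evaluation

We evaluate the formulas on an exactly solvable example. There is one state, and two items with click probabilities $p$ and $1-p$ are logged uniformly. Then $\mu=1/2$, $\sigma^2=1/4$ and $\alpha=(2p-1)^2$.

Given $R_n=g$, the logged click $r_n$ equals one with probability $g/n$. By Bayes' rule, sampling from $\pi_n(\cdot\mid g)$ produces a click with probability $\frac12+\alpha(g/n-\frac12)$. Hence $F(y)=\alpha[y]_K$ for the standard DT. Within the ranges of $N$ stated in the theorems, we obtain the following orders.

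| $p$ | $\alpha$ | Empirical miss | Population miss | Stitching factor |
|---|---|---|---|---|
| $1$ | $1$ | $O(1)$ | $O(1)$ | $2$ |
| $0.9$ | $0.64$ | $O(1)$ | $O(1)$ | $1.28$ |
| $\frac12+\frac1{\sqrt8}$ | $0.5$ | not determined | $\log T$ | $1$ |
| $0.8$ | $0.36$ | $\sqrt T/L^{9/7}$ | $T^{7/32}$ | $0.72$ |
| $0.5$ | $0$ | $\sqrt T$ | $\sqrt T$ | $0$ |

Thus the DT tolerates a 10% chance of a flipped reward at every step, but not a 20% chance.

## Related Work

### Decision Transformer

Brandfonbrener et al. (2022), Paster, McIlraith, and Ba (2022) and Yang et al. (2023) exhibit failures of return conditioning under noise. Our results are consistent with those examples, because we study long horizons in which errors can be corrected later.

The closest result is due to Russo (2026). He shows that the improvement from conditioning on a binary success equals a normalized variance of the advantage. Our identity $\rho'(0)=\alpha$ is a long-horizon counterpart of his. The threshold comes from the feedback through the RTG token, which that identity does not address.

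Zhuang et al. (2024) and Liu et al. (2025) prompt with the largest in-distribution return. Liu et al. prove convergence to the resulting policy under return coverage, and Theorem 3 computes the gain from this kind of prompting. The decomposition of return into skill and luck is due to Pan and Schölkopf (2024).

### Conditioned Markov Processes

Conditioning on an additive functional is known to produce an exponentially tilted process (Chetrite and Touchette 2015). Lemma 1 derives the version we need by the spectral method of Nagaev (1957). Lemma 3 uses the Poisson equation technique of stochastic approximation (Benveniste, Métivier, and Priouret 1990). The linearized token dynamics are a discrete $\alpha$-Wiener bridge (Mansuy 2004; Barczy and Kern 2011), and a transition at exponent $1/2$ is classical for urns (Freedman 1965). Our contribution is to derive these dynamics for a DT and to obtain the miss and stitching laws from them.

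## Conclusion

In this paper, we showed that one variance ratio governs both return tracking and trajectory stitching for a DT in a noisy ergodic environment. The results concern tabular or population predictors, sampled actions, undiscounted returns and one stationary logging policy that depends only on the code. They do not cover neural extrapolation beyond the data. Accurate tracking also does not imply optimality, since Theorem 3 limits the gain from supported prompts to $O(\sqrt{T\log N})$.

## Appendix

Let $\mathcal F_n$ be the rollout history just before $a_n$ is drawn. Time runs downward, so the "first step" with a property is the largest such $n$.

We use the following martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). If a martingale difference array has uniformly vanishing increments, and its conditional variances sum to $\sigma^2+o_P(1)$, then its row sums converge in law to $\mathcal N(0,\sigma^2)$.

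### Reduction to a Scalar Recursion

**Lemma 1.** *We have $\sigma^2>0$, and $J$ is an open interval containing $0$. There are positive policies $\pi^y$ and a strictly convex function $I$, analytic in $y\in J$, such that*
$$\pi^y(a\mid c)=b(a\mid c)\Big(1+\frac{y\bar A(c,a)}{\sigma^2}\Big)+O(y^2),\qquad I(y)=\frac{y^2}{2\sigma^2}+O(|y|^3).\tag{1}$$
*For large $n$, uniformly over $y\in K$ and integers $g$ with $|g-n(\mu+y)|\le1$,*
$$\pi_n(a\mid c,g)=\pi^y(a\mid c)+O(1/n),\qquad \mathbb P_b(c_n=c,R_n=g)=n^{-1/2}e^{-nI(y)+O(1)}.\tag{2}$$
*For positive $y\in K$, $\mathbb P_b(R_n\ge n(\mu+y))\le Ce^{-nI(y)}$. The corresponding lower tail bound holds for negative $y\in K$.*

*Proof.* **Spectral setup.** Define
$$\mathbf M(\theta)_{ss'}=\sum_{a,r}b(a\mid f(s))\,\mathcal P(r,s'\mid s,a)\,e^{\theta r}.$$
For real $\theta$, this matrix is primitive with Perron root $e^{\Lambda(\theta)}$. Let $h_\theta>0$ be the image of $\mathbf 1$ under the Perron projection. Both $\Lambda$ and $h$ extend analytically near the real axis, and $h_0=\mathbf 1$. Below, $\theta$ ranges over a compact real set.

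Let $m$ be the path length in Assumption 1. Entrywise, $|\mathbf M(\theta+it)^m|\le\mathbf M(\theta)^m$. The two closed paths have phases differing by $t$. Hence one diagonal entry has a gap of at least $t^2/C$ for $|t|\le\pi$.

The Perron root of a primitive matrix has a positive derivative in each entry. The spectral radius of $\mathbf M(\theta+it)$ is therefore at most $e^{\Lambda(\theta)}(1-t^2/C)$. Expanding at $t=0$ gives $\Lambda''(\theta)>0$.

The eigenvalue equation reads
$$\mathbb E_b\big[\exp\big(\theta r-\Lambda(\theta)+\log h_\theta(s')-\log h_\theta(s)\big)\,\big|\,s\big]=1.$$
One derivative at zero gives $\Lambda'(0)=\mu$ and $\partial_\theta h_\theta|_{0}=V+\text{const}$. Two derivatives, averaged over the stationary state, give $\Lambda''(0)=\sigma^2$.

**Local estimate.** Suppose $g=n\Lambda'(\theta)+O(1)$. Fourier inversion gives
$$e^{\theta g-n\Lambda(\theta)}\,\mathbb P_b(R_n=g\mid s_n=s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-itg-n\Lambda(\theta)}[\mathbf M(\theta+it)^n\mathbf 1](s)\,dt .$$
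Fix a small $t_0$. By the spectral bound and compactness, the range $|t|>t_0$ contributes an exponentially small amount. So do the nonleading eigenvalues on $|t|\le t_0$. The remaining integrand is $e^{-n\Lambda''t^2/2}e^{E(t)}h_{\theta+it}(s)$, where
$$E(t)=it(n\Lambda'-g)-in\Lambda'''t^3/6+O(nt^4).$$
For small $t_0$, we have $|E(t)|\le C+n\Lambda''t^2/4$. Thus $e^{E(t)}h_{\theta+it}(s)$ equals $h_\theta(s)$, plus an odd polynomial in $t$, plus
$$O\big((t^2+nt^4+n^2t^6)\,e^{n\Lambda''t^2/4}\big).$$
Against the Gaussian factor, the odd part integrates to zero and the remainder to $O(n^{-3/2})$. Hence
$$\mathbb P_b(R_n=g\mid s_n=s)=\frac{e^{n\Lambda(\theta)-\theta g}}{\sqrt{2\pi n\Lambda''(\theta)}}\big(h_\theta(s)+O(1/n)\big).\tag{3}$$

**Limiting policy.** Choose $\theta$ with $\Lambda'(\theta)=\mu+y$, and set $I(y)=\theta(\mu+y)-\Lambda(\theta)$. Then $I'(y)=\theta=y/\sigma^2+O(y^2)$. Apply (3) at $(n,g)$ and at $(n-1,g-r)$ with the same $\theta$. Bayes' rule yields (2), with
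$$\pi^y(a\mid c)=b(a\mid c)\,\frac{\mathbb E_b[e^{\theta r-\Lambda(\theta)}h_\theta(s')\mid c,a]}{\mathbb E_b[h_\theta(s)\mid c]} .$$
The logged action and state are independent given $c$. So this ratio has $\theta$-derivative $\bar A(c,a)$ at zero, which proves (1). The tail bounds follow from $\mathbb E_be^{\theta R_n}\le Ce^{n\Lambda(\theta)}$. ∎

Put $L_n=L+\frac12\log(T/n)$ and $B_n=\sigma\sqrt{2nL_n}$, so that $B_T=B$. Since $N\ge T^5$, we have $L\ge\frac32\log T$, $L\ge\frac3{10}\log N$ and $L\le L_n\le\frac43L$. For $n\le m\le T$ and $m\to\infty$,
$$0\le B_n-B_m\sqrt{n/m}\le\sigma\sqrt{n\log(m/n)},\qquad \sum_{n\le m}\frac{B_n}n=(2+o(1))B_m .\tag{4}$$

**Lemma 2.** *With probability tending to one, the dataset has the following properties.*

*(a) Every $(n,c)$ has a supported token. At supported inputs, the empirical frequencies are within $1/T$ of $\pi_n$.*

*(b) For $n\ge C$, all tokens with $|g-n\mu|\le\min\{n,\sqrt{nL}\}/C$ are supported.*

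*(c) Whenever $L=o(\ell)$, there is $\eta_T\to0$ such that, for $n\ge\ell$, all tokens with $|g-n\mu|\le(1-\eta_T)B_n$ are supported and none with $|g-n\mu|\ge(1+\eta_T)B_n$ is supported.*

*Proof.* There are $O(T^2)$ possible inputs. By Chernoff's inequality, with probability tending to one, every input with expected count at least $2T^3$ is supported, and none with expected count at most $T^3/2$ is supported.

Given which trajectories contain an input, their actions there are independent draws from $\pi_n$. By Hoeffding's inequality, the accuracy claim fails with probability $O(T^2e^{-2T})$. Each $(n,c)$ has a token with expected count at least $N/(CT)$. This proves (a).

For $y=g/n-\mu\in K$, equation (2) gives expected count $T^3\exp(L_n-nI(y)+O(1))$. Since $I(y)\le Cy^2$, this proves (b).

At $|y|=(1\pm\eta)B_n/n$, we have
$$nI(y)=(1\pm\eta)^2L_n\big(1+O(\sqrt{L/n})\big).$$
Take $\eta_T\to0$ with $\sqrt{L/\ell}+1/L=o(\eta_T)$. Monotonicity of $I$ on each side of zero proves (c) within $K$. Outside $K$, the expected count is at most $CNe^{-n/C}=o(1)$. ∎

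From now on we fix such a dataset. All estimates are uniform over this choice.

Recall that $\mu+\rho(y)$ is the average reward of $\pi^y$. Let $V_y$ solve
$$\mathbb E_{\pi^y}[r-\mu+V_y(s')\mid s]=\rho(y)+V_y(s),$$
normalized to agree with $V$ at one state. By irreducibility, $\rho$ and $V_y$ are analytic in $y$, and $V_0=V$. Also, $\rho(y)$ is the stationary mean of $A$ under $\pi^y$. Since $\sum_a b(a\mid f(s))A(s,a)=0$, equation (1) gives
$$\rho(y)=y\,\mathbb E_b[\bar AA]/\sigma^2+O(y^2)=\alpha y+O(y^2).$$

**Lemma 3.** *Let $y_n\in K$ be $\mathcal F_n$-measurable, with $|y_{n-1}-y_n|\le C/n$. Put $W_n=Y_n-V_{y_n}(s_n)=Y_n+O(1)$. At a step whose action law is $\pi^{y_n}(\cdot\mid c_n)+O(e_n)$,*
$$W_{n-1}=W_n-\rho(y_n)-\xi_n+O(e_n+1/n).$$
*The $\xi_n$ are bounded martingale differences, and at such a step*
$$\mathbb E[\xi_n^2\mid\mathcal F_n]=\mathbb E_b[\Delta^2\mid s=s_n]+O(|y_n|+e_n).$$

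*Proof.* Put $D_n=r_n-\mu+V_{y_n}(s_{n-1})-V_{y_n}(s_n)$. Then $W_{n-1}-W_n=-D_n+O(1/n)$ and $\mathbb E[D_n\mid\mathcal F_n]=\rho(y_n)+O(e_n)$. Take $\xi_n=D_n-\mathbb E[D_n\mid\mathcal F_n]$. The variance formula follows by comparison with $y=0$. ∎

Unless stated otherwise, we take $y_n=[wY_n/n]_K$. To check the increment condition, note that
$$\frac{Y_{n-1}}{n-1}-\frac{Y_n}n=\frac{Y_n/n-(r_n-\mu)}{n-1}.$$
If $|Y_n/n|$ is at most a suitable constant, this is $O(1/n)$. Otherwise the ratio moves outward and its clipped value is unchanged.

Call a step **regular** if $e_n=1/n$ is valid. At regular steps,
$$W_{n-1}=W_n-F(W_n/n)-\xi_n+O(1/n).\tag{5}$$
Every step of the population DT is regular. A step of the empirical DT is regular if $wY_n/n\in K$ and some supported token lies within one of $n\mu+wY_n$.

**Lemma 4.** *Suppose the action laws at steps $\ell<n\le T$ converge to $b$ uniformly in probability. Let $\phi_n$ be deterministic functions on $\mathcal S$ with $\|\phi_n\|_\infty\le\omega_n$ and $\max\omega_n=o(\sum\omega_n)$, where indices range over these steps. Then*
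$$\sum\big(\phi_n(s_n)-\mathbb E_b\phi_n\big)=o_P\Big(\sum\omega_n\Big).$$

*Proof.* Choose $\eta_T\to0$ slowly, and replace the action law by $b$ whenever it differs from $b$ by more than $\eta_T$. This changes the rollout on these steps with probability $o(1)$.

Fix $k$. Coupling with the logging chain for $k$ steps gives
$$\mathbb E[\phi_n(s_n)\mid\mathcal F_{n+k}]=\mathbb E_b\phi_n+\omega_n\,O(e^{-k/C}+k\eta_T).$$
The differences $\phi_n(s_n)-\mathbb E[\phi_n(s_n)\mid\mathcal F_{n+k}]$ are uncorrelated at lags of at least $k$. Their sum has variance $O(k\sum\omega_n^2)=o((\sum\omega_n)^2)$. The first $k$ steps are negligible. Let $T\to\infty$ and then $k\to\infty$. ∎

### Analysis of the Recursion

Write $[x]_h$ for clipping to $[-h,h]$.

**Lemma 5.** *Start a rollout at step $m\to\infty$ from any state.*

*(a) For the population DT, put $x_n=Y_n/m$ and $G(t,x)=F(x/t)$.*

*(b) For the empirical DT with $w=1$, $L=o(m)$ and $\log(T/m)=o(L)$, put $x_n=Y_n/B_m$ and $G(t,x)=\alpha[x]_{\sqrt t}/t$.*

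*In either case, if $x_m\to\lambda$, then $\max_{0\le n\le m}|x_n-x(n/m)|\to0$ in probability. Here $x'=G(t,x)$ and $x(1)=\lambda$, and $x$ is extended continuously to $t=0$.*

*Proof.* In both cases $G$ is Lipschitz on $[\eta,1]\times\mathbb R$ for each $\eta>0$, and $|G|\le Ct^{-1/2}$. It suffices to prove
$$\max_n\Big|x_n-x_m+\frac1m\sum_{n<k\le m}G(k/m,x_k)\Big|=o_P(1).\tag{6}$$
Indeed, Gronwall's inequality then gives convergence on $[\eta,1]$, and the interval $[0,\eta]$ contributes $O(\sqrt\eta)+o_P(1)$.

In case (a), sum (5). By Doob's inequality the error is $O_P(\sqrt m)+O(\log m)$, which proves (6).

In case (b), let $\ell=\lceil L^{3/4}m^{1/4}\rceil$, so that $L=o(\ell)$ and $\ell=o(B_m)$. The last $\ell$ steps contribute $o(1)$ to (6). For $n>\ell$, apply Lemma 3 with
$$y_n=\frac1n[Y_n]_{B_m\sqrt{n/m}} .$$
These values tend to zero uniformly and have increments $O(1/n)$. By Lemma 2(c) and (4), we may take
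$$e_n=\big(\eta_TB_n+\sqrt{n\log(m/n)}+1\big)/n .$$
Both $\sum e_n$ and $\sum y_n^2$ are $o(B_m)$. The martingale is uniformly $O_P(\sqrt m)=o_P(B_m)$. Finally, $\alpha y_n/B_m=G(n/m,x_n)/m$. This proves (6). ∎

The lemma holds along every admissible sequence of starting conditions. By the Markov property, it also applies at stopping times that satisfy its hypotheses in probability.

**Lemma 6.** *Let $1/2<\kappa_0<\min\{\kappa,1\}$. Start at a step $m$ with $|Y_m|\le m^{\kappa_0}$. Then the population DT satisfies $\mathbb P(|g_0|>k)\le Ce^{-k/C}$. There is a constant $\epsilon_0>0$ such that the empirical DT satisfies the same bound up to an additive $o(1)$, provided also $|Y_m|\le\epsilon_0\sqrt{mL}$.*

*Proof.* Choose a small $\epsilon$ such that $\kappa_0\le F(y)/y\le2\kappa$ for $0<|y|\le\epsilon$, and a large $n_0\ge2\kappa$. Let $\tau$ be the first step with $n\le n_0$ or $|W_n|>\epsilon n$. For the empirical DT, stop also when $|W_n|>\epsilon\sqrt{nL}$. By Lemma 2(b), all steps before $\tau$ are regular.

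At those steps, (5) becomes $W_{n-1}=(1-k_n/n)W_n+\zeta_n$, with $k_n\in[\kappa_0,2\kappa]$ and $\zeta_n=-\xi_n+O(1/n)$. Set $\zeta_n=0$ at all other steps. For $n\ge\tau$,
$$W_n=\Pi_{n,m}W_m+\sum_{l=n+1}^m\Pi_{n,l-1}\zeta_l,\qquad \Pi_{n,l}=\prod_{j=n+1}^l\Big(1-\frac{k_j}j\Big)\le C\Big(\frac nl\Big)^{\kappa_0}.$$

Let $\Xi_i$ be the largest absolute sum of $\zeta_l$ over a subinterval of $[2^i,2^{i+1})$. By the maximal Azuma inequality, $2^{-i/2}\Xi_i$ has sub-Gaussian norm at most $C$.

The weights $\Pi_{n,l}$ are nonnegative and monotone in $l$. Summation by parts therefore bounds the contribution of block $i$, pathwise, by $C(n/2^i)^{\kappa_0}\Xi_i$. For $n\ge\tau$ in block $j$, we get
$$|W_n|\le C(n/m)^{\kappa_0}|W_m|+\sqrt n\,\Theta_j,\qquad \Theta_j=C\sum_{i\ge j}2^{-(i-j)(\kappa_0-1/2)}\,2^{-i/2}\Xi_i .$$
Because $\kappa_0>1/2$, the sub-Gaussian norms of the $\Theta_j$ are uniformly bounded.

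The first term is at most $Cn^{\kappa_0}$, which is at most $\epsilon n/2$ for $n>n_0$. So stopping in block $j$ with $n>n_0$ and $|W_n|>\epsilon n$ has probability at most $Ce^{-2^j/C}$.

For the empirical DT and small $\epsilon_0$, the first term is also at most $\epsilon\sqrt{nL}/2$. The additional stopping rule is then triggered with probability at most $C(\log T)e^{-L/C}=o(1)$.

Finally, $|Y_\tau|\le C\tau$ and rewards are bounded, so $|g_0|\le C\tau$. Summing over blocks completes the proof. ∎

Now let $\kappa\le1/2$. Choose $\epsilon$ so that $F$ is analytic and $(y-F(y))/y>0$ on $[-2\epsilon,2\epsilon]$. On this interval define
$$\Psi(y)=y\exp\int_0^y\Big(\frac{1-\kappa}{u-F(u)}-\frac1u\Big)du,\qquad U(t,x)=t^{1-\kappa}\Psi(x/t).$$
The singularity of the integrand is removable. Thus $\Psi$ is analytic, $\Psi'(0)=1$, and $(y-F(y))\Psi'(y)=(1-\kappa)\Psi(y)$. It follows that
$$\partial_tU+F(x/t)\,\partial_xU=0.\tag{7}$$
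By homogeneity, the second derivatives of $U$ are $O(t^{-1-\kappa})$ on the cone $|x|\le2\epsilon t$. Choose $n_0$ so that one step from $|W_n|\le\epsilon n$ with $n>n_0$ stays in this cone.

Put
$$v_T^2=\sum_{n\le T}n^{-2\kappa},\qquad m_T=v_T^{1/(1-\kappa)}.$$
Then $v_T^2\sim T^{1-2\kappa}/(1-2\kappa)$ for $\kappa<1/2$, and $v_T^2\sim\log T$ for $\kappa=1/2$. In both cases, $\ell=\lceil m_T^{3/2}\rceil$ satisfies $v_\ell=o(v_T)$.

**Lemma 7.** *Let $\kappa\le1/2$ and $Y_T=(z+o(1))\sigma\sqrt T$. Let $\tau\ge n_0$ be a stopping time such that every step $n>\tau$ is regular and has $|W_n|\le\epsilon n$.*

*(a) We have $\max_{n\ge\tau}|U(n,W_n)|=O_P(v_T)$.*

*(b) If $\mathbb P(\tau\le\ell)\to1$ for a deterministic $\ell$ with $v_\ell=o(v_T)$, then*
$$U(\tau,W_\tau)/v_T\Longrightarrow\sigma\big(z\sqrt{1-2\kappa}+Z\big).$$

*Proof.* Taylor's formula, (5) and (7) give, for $n\ge\tau$,
$$U(n,W_n)=U(T,W_T)-\sum_{k>n}k^{-\kappa}\Psi'(W_k/k)\,\xi_k+O\Big(\sum_{k\le T}k^{-1-\kappa}\Big).$$
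The error is $o(v_T)$, and $U(T,W_T)/v_T\to\sigma z\sqrt{1-2\kappa}$. The stopped martingale has variance $O(v_T^2)$, so Doob's inequality proves (a).

For (b), enlarge $\ell$ to be at least $m_T^{3/2}$. On $\{\tau\le\ell\}$, part (a) gives
$$\max_{n\ge\ell}|W_n|/n=O_P\big((m_T/\ell)^{1-\kappa}\big)=o_P(1).$$
On the steps $n>\ell$, therefore, $\Psi'(W_n/n)\to1$ and the action laws tend to $b$, uniformly in probability.

Apply Lemma 4 with $\phi_n(s)=n^{-2\kappa}\mathbb E_b[\Delta^2\mid s]$. By Lemma 3, these steps contribute conditional variance $(\sigma^2+o_P(1))v_T^2$. The other steps contribute $O(v_\ell^2)=o(v_T^2)$. The increments are bounded and $v_T\to\infty$, so the martingale central limit theorem applies. ∎

### Proof of Theorem 1

Part 1 is Lemma 6 with $m=T$, since $Y_T=O(\sqrt T)$ and $L\to\infty$.

**Locating the exit from the data.** For part 2, put $m_*=TL^{-1/(1-2\alpha)}$. The hypothesis on $N$ gives $L=o(m_*)$, and $m_*=o(T)$. Take $\ell=\lceil\sqrt{Lm_*}\rceil$ and the corresponding $\eta_T$ from Lemma 2(c). Let $\tau$ be the first step with $n\le\ell$ or $|Y_n|>(1-\eta_T)B_n$.

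For large $T$, we have $\tau<T$. Before $\tau$, the token is supported and $W_n/n\to0$ uniformly. So Lemma 7 applies, and
$$U(\tau,W_\tau)=(1+o(1))\,\tau^{-\alpha}W_\tau .$$
Moreover, $|W_\tau|\le(1+o(1))B_\tau$, with asymptotic equality if $\tau>\ell$. Since $v_T\asymp m_*^{1/2-\alpha}\sqrt L$,
$$|U(\tau,W_\tau)|/v_T\le C(\tau/m_*)^{1/2-\alpha},\tag{8}$$
with a matching lower bound if $\tau>\ell$.

Lemma 7(a) now gives $\tau=O_P(m_*)$. Hence Lemma 7(b) applies with the deterministic bound $\lceil\sqrt{Tm_*}\rceil$. Its limit has no atom at zero, so (8) shows that $\tau/m_*$ is also bounded away from zero in probability. In particular, $\mathbb P(\tau>\ell)\to1$ and $\log(T/\tau)=O_P(\log L)=o_P(L)$. Therefore $B_\tau=(1+o_P(1))\sigma\sqrt{2\tau L}$, and
$$\operatorname{sgn}(Y_\tau)\sqrt{2L}\,(\tau/T)^{1/2-\alpha}\Longrightarrow X_\alpha .\tag{9}$$

**Following the remaining steps.** Apply Lemma 5(b) at $m=\tau$ with $\lambda=\pm1$. The solution is
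$$x(t)=\pm\big(1-2\alpha+2\alpha\sqrt t\big),$$
because this function has absolute value at least $\sqrt t$ on $[0,1]$. Thus
$$g_0=(1-2\alpha+o_P(1))\operatorname{sgn}(Y_\tau)\,\sigma\sqrt{2\tau L}.$$
Substituting (9) gives the stated limit. ∎

### Proof of Theorem 2

The case $\kappa>1/2$ is Lemma 6.

**Deriving the limit law.** For $\kappa\le1/2$, let $\tau$ be the first step with $n\le n_0$ or $|W_n|>\epsilon n$. For large $T$, if $\tau>n_0$, then $W_\tau/\tau=\pm\epsilon+O(1/\tau)$ and $|U(\tau,W_\tau)|\asymp\tau^{1-\kappa}$.

Lemma 7(a) gives $\tau=O_P(m_T)$, so Lemma 7(b) applies with $\ell=\lceil m_T^{3/2}\rceil$. Its limit has no atom at zero, so $\tau\to\infty$ in probability. Consequently,
$$U(\tau,W_\tau)=(1+o_P(1))\,\tau^{1-\kappa}\Psi(\pm\epsilon).$$

Let $x_\pm$ solve $x'=F(x/t)$ with $x_\pm(1)=\pm\epsilon$. These solutions keep their signs for $t>0$, since zero is also a solution. Lemma 5(a) gives $g_0=(x_\pm(0)+o_P(1))\tau$. Hence
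$$g_0=\Gamma\big(U(\tau,W_\tau)\big)+o_P(m_T),\qquad C_\pm=\frac{|x_\pm(0)|}{|\Psi(\pm\epsilon)|^{1/(1-\kappa)}} .$$
Lemma 7(b), the homogeneity of $\Gamma$ and the asymptotics of $v_T$ give both limits.

**Deciding positivity.** With $u=-\log t$, the ratio $y=x_+/t$ satisfies $dy/du=y-F(y)$. If $F$ has a positive fixed point, it exceeds $\epsilon$ and bounds $y$, so $x_+(0)=0$. Otherwise $y\to\infty$. Then $x_+(t)>t\sup|F|$ at some time, which forces $x_+(0)>0$.

The negative side is identical. If $K$ is small, then $|F(y)|<|y|$ for all $y\ne0$, because $\kappa<1$. ∎

### Proof of Theorem 3

**Part 1.** Fix $\eta\in(0,1)$ and put $x=(1\pm\eta)\sigma\sqrt{2T\log N}$. Then
$$\mathbb P_b(R_T\ge\mu T+x)=N^{-(1\pm\eta)^2+o(1)} .$$
The upper bound is the tail estimate of Lemma 1. The lower bound follows by summing (2) over $\lfloor\sqrt T\rfloor$ consecutive integers above $\mu T+x$. Independence of the $N$ trajectories gives the claim.

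**Part 2.** Put $\ell=\lceil L^{3/4}T^{1/4}\rceil=o(B)$, and write the selected token as $n(\mu+y_n)$. By Lemma 2(c), $|y_n|\le(1+o(1))B_n/n=o(1)$ uniformly for $n>\ell$. Define
$$\chi(s)=\sigma^{-2}\sum_a b(a\mid f(s))\,\bar A(f(s),a)\,A(s,a).$$
Then $\mathbb E_b[\chi\mid c]=\sigma^{-2}\sum_ab(a\mid c)\bar A(c,a)^2\ge0$ and $\mathbb E_b\chi=\alpha$.

Let $\Delta_n$ be the value of $\Delta$ at step $n$. Telescoping gives $R_T-\mu T=\sum\Delta_n+O(1)$. By (1), (2) and Lemma 2(a),
$$\mathbb E[\Delta_n\mid\mathcal F_n]=y_n\chi(s_n)+O(y_n^2+1/n)\qquad(n>\ell).$$
The errors sum to $o(B)$ by (4), and the martingale part is $O_P(\sqrt T)$. Therefore
$$R_T-\mu T=\sum_{n>\ell}y_n\chi(s_n)+o_P(B),\qquad \sum_{n>\ell}B_n/n=(2+o(1))B .$$
We apply Lemma 4 in three ways.

- For the largest supported token, $y_n=(1+o(1))B_n/n$. Taking $\phi_n=B_n\chi/n$ gives $(2\alpha+o_P(1))B$.
- For a rule $y_n=y_n(c_n)$, take $\phi_n(s)=y_n(f(s))\chi(s)$. Since $\mathbb E_b[\chi\mid c]\ge0$, its mean is at most $(1+o(1))\alpha B_n/n$.
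- If $f$ is injective, then $\chi\ge0$ pointwise. Every rule then has $y_n\chi(s_n)\le(1+o(1))B_n\chi(s_n)/n$, and the first case gives the bound.

**Part 3.** Apply Lemma 5(b) with $m=T$. With $q=x/\sqrt t$ and $u=-\log t$, the limiting equation is
$$\frac{dq}{du}=\frac q2-\alpha[q]_1,\qquad q(0)=\lambda .$$
If $|\lambda|>2\alpha$, then $|x(t)|=|\lambda|-2\alpha+2\alpha\sqrt t$, which gives the stated miss.

If $|\lambda|<2\alpha$, then $q\to0$, because $\alpha>1/2$. So for a small fixed $t$ and $m=\lfloor tT\rfloor$, we have $|Y_m|\le\epsilon_0\sqrt{mL}$ with probability tending to one. Since $L=T^{o(1)}$, this also gives $|Y_m|\le m^{\kappa_0}$. Lemma 6 yields $g_0=O_P(1)$. ∎

### Proofs of Propositions 1 and 2

**Proposition 1.** Neither $A$ nor $\sigma^2$ depends on $f$, and $\sigma^2\alpha(f)=\mathbb E_b\|\mathbb E_b[\mathbf e\mid f]\|^2$. The identity is the Pythagorean theorem for conditional expectation.

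The vectors $\mathbf e(s)$ are orthogonal to $(\sqrt{b(a)})_a$ and have norm at most $\|A\|_\infty$. By the volume bound, they can be covered by $M$ balls of radius $3\|A\|_\infty M^{-1/(|\mathcal A|-1)}$. Assign each state to a ball containing its vector. Replacing the centers by conditional means cannot increase the distortion. ∎

**Proposition 2.** Condition throughout on $c_n=c$. Put $y=R_n/n-\mu$, and let $E$ be the event that the sample is positive. By Lemma 1 and $\mathbb E_by^2=O(1/n)$,
$$\frac{p_a}{b(a\mid c)}=\mathbb P_b(E)+\frac{\bar A(c,a)}{\sigma^2}\,\mathbb E_b[y\mathbf 1_E]+O(1/n).$$
The martingale central limit theorem for $\sum\Delta_k$ gives $\sqrt n\,y\Rightarrow\sigma Z$. By uniform integrability,
$$\sqrt n\,\mathbb E_b[y\mathbf 1_E]\to\sigma\,\mathbb E[Z\mathbf 1_{Z\ge z_\beta}]>0,$$
where $\mathbb P(Z\ge z_\beta)=\beta$. So for large $n$, all $p_a$ and $q_a$ are positive, and the odds $p_a/q_a$ respect every strict inequality between the values $\bar A(c,a)$.

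Let $S$ be the logistic function. At a minimizer $\psi$, the first-order condition is
$$\frac{p_a}{q_a}=H(\psi_a),\qquad H(x)=\frac{\sum_{a'}p_{a'}S(\delta-\psi_{a'}+x)}{\sum_{a'}q_{a'}S(\delta+\psi_{a'}-x)} .$$
The function $H$ is strictly increasing and is the same for every $a$. The logits are therefore ordered as the odds are. ∎
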